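\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Distribution-Free Asymptotic Equivalence for Partially Rank-Ordered Set Samples With Application in Comparing Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the information in a partially rank-ordered set (PROS) sample of size $N$ for all bounded-loss decision problems at once. We assume that the misplacement matrix is known and that the set size is at most $N^{1-\varepsilon}$. Up to $o(N)$ measurements, the sample is then asymptotically equivalent, in Le Cam's sense, to a simple random sample in which each measurement $X$ comes with a reading of $\Phi(F(X))$ in standard Gaussian noise. Here $F$ is the population distribution function, and the design enters only through the explicit function $\Phi$. The result is uniform over all continuous $F$ and all such designs. The $o(N)$ allowance can be removed for H\"older densities bounded below on an interval, provided the number of subsets is not too large. The equivalence fails for some designs of set size $16N$. We also prove that one fixed design asymptotically dominates another if and only if its $\Phi'$ is everywhere at least as large. In particular, no fixed PROS design with subsets of two or more units dominates perfect ranked set sampling, even of set size two.
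\end{abstract}

\section{Introduction}

Rank-based sampling designs are used when measuring a unit is expensive and comparing units is cheap. In the ranked set sampling (RSS) design of McIntyre (1952), a set of units is ranked by judgment and one unit of prescribed rank is measured; see Chen et al.\ (2004). In the partially rank-ordered set (PROS) design of Ozturk (2011), the ranker only sorts a set of $s$ units into $n$ ordered subsets. Sorting errors are described by a misplacement matrix $\balpha$ (Arslan and Ozturk, 2013). Anyone who chooses among these designs, or between them and simple random sampling (SRS), needs to know what the ranking is worth and how this depends on $n$, $s$ and $\balpha$.

The available answers concern one procedure or one information measure at a time. Chen (1999) studied the kernel density estimator under RSS. Nazari et al.\ (2014) showed that under a fixed PROS design this estimator improves on its SRS version by a term of order $1/N$ in mean integrated squared error, and they found numerically that it also improves on its RSS version. D\"umbgen and Zamanzade (2020) compared estimators of the distribution function under RSS. Hatefi and Jafari Jozani (2015) computed the Fisher information of PROS samples in parametric models. They proved that PROS improves on RSS with the same number of classes if the true rank of each measured unit is also observed. For the data actually collected they noted that an analytic comparison is hard, and gave a numerical one.

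In this paper we identify the statistical experiment itself. Let $p_j(u)$ be the probability that a unit at population percentile $u$ is placed in subset $j$, and put
\begin{equation}\label{I}
I(u)=\sum_{j=1}^n\frac{p_j'(u)^2}{p_j(u)},\qquad \Phi(u)=\int_0^u\sqrt{I(t)}\,dt .
\end{equation}
Suppose that $\balpha$ is known and $s\le N^{1-\varepsilon}$. We show that, up to $o(N)$ measurements, a PROS sample of size $N$ is asymptotically equivalent to $N$ independent pairs
\begin{equation}\label{G}
(X_i,Y_i),\qquad X_i\sim F,\qquad Y_i=\Phi(F(X_i))+Z_i,
\end{equation}
where the $Z_i$ are standard normal and independent of the $X_i$. The only assumption on $F$ is continuity, and $\balpha$ is arbitrary. The $o(N)$ allowance is unnecessary if the measured units are drawn at random and then assigned to subsets, or if the density is smooth and bounded below and $n$ is not too large. The exponent in the condition on $s$ is sharp, since the equivalence can fail when $s=16N$. Moreover, one fixed design dominates another exactly when its curve $I$ is everywhere at least as high. This settles the comparison of PROS with RSS: with perfect ranking, $n\geq2$ classes in both designs and $s>n$, neither dominates the other.

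Asymptotic equivalence (Le Cam, 1986) was established for regression by Brown and Low (1996) and for density estimation by Nussbaum (1996). The closest work to ours is that of Grama and Nussbaum (1998, 2002) on non-Gaussian regression. We take from them and from Nussbaum the variance-stabilizing transformation and the method of coupling likelihood ratios through a strong approximation. Their theorems assume H\"older smoothness above $1/2$, a restriction that is necessary in the classical problems (Brown and Zhang, 1998), and a fixed family of distributions. In our problem the family changes with $N$, its information may vanish or be unbounded, and $F$ has no smoothness. What replaces smoothness is that the percentiles of the sorted measurements form a random walk bridge with a known law. We scan the sorted sample, use the Gaussian readings already obtained to locate the current percentile, and couple the next subset labels at that location.

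Section 2 describes the design and collects preliminary results. Section 3 proves the equivalence theorems and the sharpness of their range. Section 4 gives the ordering of designs. Section 5 applies it to the comparison of PROS with RSS and to a ranker who often guesses.

\section{Background and preliminary results}

\subsection{The design and two related experiments}

Let $s=nm$ and $d_j=\{(j-1)m+1,\dots,jm\}$ for $j=1,\dots,n$. A unit whose true rank in its set belongs to $d_h$ is placed in subset $j$ with probability $\alpha_{d_j,d_h}$, where $\balpha$ is doubly stochastic. A unit at percentile $u$ has rank $r$ with probability $b_r(u)=\binom{s-1}{r-1}u^{r-1}(1-u)^{s-r}$. Hence
\[
p_j(u)=\sum_{h=1}^n\alpha_{d_j,d_h}\sum_{r\in d_h}b_r(u),\qquad \sum_{j=1}^np_j(u)=1,\qquad \int_0^1p_j(u)\,du=\frac1n .
\]
A unit measured from subset $j$ has law $n\,p_j(F(x))\,dF(x)$ (Nazari et al., 2014, Lemma 1). A \emph{design} is a triple $(n,s,\balpha)$. It is known and may depend on $N$. RSS is the case $m=1$, and a design is \emph{perfect} if $\balpha$ is the identity.

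We consider three experiments. Unless stated otherwise, their parameter is an arbitrary continuous distribution function $F$.
\begin{itemize}
\item[$\cP_N$:] the PROS sample, consisting of $L=\lfloor N/n\rfloor$ independent measurements from each subset.
\item[$\cJ_N$:] $N$ independent pairs $(X_i,J_i)$, where $X_i\sim F$ and $\P(J_i=j\mid X_i)=p_j(F(X_i))$. This is judgment post-stratification (MacEachern et al., 2004) with partial ranks. We call $J_i$ the \emph{label} of $X_i$.
\item[$\cG_N$:] the $N$ independent pairs in \eqref{G}.
\end{itemize}

\subsection{Notation and preliminary results}

For experiments $\cE=(P_F)$ and $\cE'=(P'_F)$, the deficiency is $\delta(\cE,\cE')=\inf_\Gamma\sup_F\|\Gamma P_F-P'_F\|$. The infimum is over Markov kernels, and $\|\cdot\|$ is the total variation distance. Every procedure in $\cE'$ can be imitated in $\cE$, with an error essentially at most $\delta(\cE,\cE')$ in the risk of any loss with values in $[0,1]$. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

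The affinity $\Aff(P,P')=\int\sqrt{dP\,dP'}$ is multiplicative over products and is not decreased by a kernel. Changing one argument by $t$ in total variation changes it by at most $\sqrt{2t}$. Thus, for any $F_0$ and $F_1$,
\begin{equation}\label{aff}
\Aff(P_{F_0},P_{F_1})-\Aff(P'_{F_0},P'_{F_1})\le2\sqrt{2\delta(\cE,\cE')}.
\end{equation}

Let $R$ and $J$ be the rank and the label of a unit at percentile $u$. For every $q\geq1$,
\begin{equation}\label{cond}
p_J^{(q)}(u)/p_J(u)=\E\big[\,b_R^{(q)}(u)/b_R(u)\mid J\,\big].
\end{equation}
Taking $q=1$ gives $I(u)\le(s-1)/\{u(1-u)\}$, with equality for perfect RSS. Integrating $\sqrt{I(u)}\le\sqrt s\,\{u^{-1/2}+(1-u)^{-1/2}\}$ then gives
\begin{equation}\label{crude}
\{\Phi(u)-\Phi(t)\}^2\le\frac{16s(u-t)^2}{t(1-t)}.
\end{equation}

We use the following theorem of Sakhanenko (1985), as stated in G\"otze and Zaitsev (2012, Theorem 1). \emph{Let $p>2$, and let $\xi_1,\dots,\xi_k$ be independent centred variables with finite $p$-th moments. They can be constructed jointly with independent centred normal variables $\xi_i'$ of the same variances so that}
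\begin{equation}\label{sakh}
\E\max_{j\le k}\Big|\sum_{i\le j}(\xi_i-\xi_i')\Big|^p\le C_p\sum_{i\le k}\E|\xi_i|^p .
\end{equation}

The first lemma connects $\cP_N$ with $\cJ_N$. Put $K=\lceil4\sqrt{nN\log N}\rceil$.

\begin{lemma}\label{sandwich}
If $n\le N^{1-\varepsilon}$, then $K=o(N)$, and for large $N$ both $\delta(\cP_N,\cJ_{N-K})$ and $\delta(\cJ_{N+K},\cP_N)$ are at most $N^{-3}$.
\end{lemma}
\begin{proof}
In $\cJ_{N\pm K}$ the labels are independent and uniform. Given the labels, the measurements are independent with the PROS laws. By Bernstein's inequality, with probability at least $1-N^{-3}$ each label occurs at most $L$ times in $\cJ_{N-K}$, and the same bound holds for each label occurring at least $L$ times in $\cJ_{N+K}$. For the first deficiency, draw $N-K$ labels and attach PROS measurements to them. For the second, keep the first $L$ measurements with each label.
\end{proof}

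\section{Gaussian approximation of PROS samples}

We sort the sample by $X$, and from now on $J_i$ and $Y_i$ are attached to the $i$-th smallest measurement $X_{(i)}$. Put
\[
\nu=N+1,\qquad T_i=\nu F(X_{(i)}),\qquad D_i=T_i-i,\qquad T_0=D_0=0.
\]
The law of $T=(T_i)$ does not depend on $F$, and $X_{(i)}=F^{-1}(T_i/\nu)$ almost surely. On this scale we write
\[
\gamma(y)=\big(\sqrt{p_j(y/\nu)}\big)_{j\le n},\qquad \phi(y)=\Phi(y/\nu),\qquad w(y)=\phi'(y)=2|\gamma'(y)|,
\]
where $|\cdot|$ is the Euclidean norm. Since $\var(T_i/\nu)=t(1-t)/(\nu+1)$ with $t=i/\nu$, inequality \eqref{crude} gives
\begin{equation}\label{one}
\E\{\phi(T_i)-\phi(i)\}^2\le16s/N .
\end{equation}

Fix $\eta\in(0,1)$, put $H=N^\eta$, and let $M$ be an integer with
\begin{equation}\label{M}
H^{20}\le M\le\sqrt{N/s}.
\end{equation}
Constants $C$ depend only on $\eta$, and $N$ is large in terms of $\eta$. We work with the lower half $1\le i\le N_1$ of the sample, where $|N_1-N/2|\le1$. Reflecting $u\mapsto1-u$ produces another design, with readings $\Phi(1)-Y_i$, so the same arguments apply to the upper half.

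\subsection{Locating the percentiles}

We first bound the derivatives of $\gamma$, uniformly in $\balpha$.

\begin{lemma}\label{deriv}
Let $M/2\le y\le3\nu/4$. Then $|\gamma^{(q)}(y)|\le C_q(My)^{-q/2}$ for $q\ge1$. If $J$ has law $p(y/\nu)$, its score $\xi=\partial_y\log p_J(y/\nu)$ has mean $0$ and variance $w(y)^2$, and $\E\exp(\sqrt{My}\,|\xi|)\le C$.
\end{lemma}
\begin{proof}
Put $u=y/\nu$ and $\bar s=\nu/M\ge s$, so that $\bar su\ge1/2$ and $u\le3/4$. The variable $R-1$ is binomial with mean at most $\bar su$, and $\partial_u\log b_R=(R-\E R)/\{u(1-u)\}$. The binomial moment generating function gives
\[
\E\exp\big(\sqrt{u/\bar s}\,|\partial_u\log b_R|\big)\le C,\qquad \|R-1\|_{L^p}\le C_p\,\bar su .
\]
For $q\ge2$ we have $|\partial_u^q\log b_R|\le(q-1)!\{(R-1)u^{-q}+4^qs\}$, whose $L^p$ norm is at most $C_{p,q}(\bar s/u)^{q/2}$. The ratio $b_R^{(q)}/b_R$ is a polynomial in the derivatives of $\log b_R$, with total order $q$ in every term. By H\"older's inequality it obeys the same bound, and by \eqref{cond} so does $p_J^{(q)}/p_J$. Likewise, $(\sqrt{p_J})^{(q)}/\sqrt{p_J}$ is a polynomial of total order $q$ in the ratios $p_J^{(k)}/p_J$. Its $L^2$ norm is $\nu^q|\gamma^{(q)}(y)|$, and $\bar s/(u\nu^2)=1/(My)$. This proves the derivative bound. The exponential bound follows from \eqref{cond} and Jensen's inequality.
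\end{proof}

Cut the indices $M<i\le N_1$ into consecutive \emph{blocks}, such that the block $B$ following index $a$ satisfies
\[
\ell_B\le|B|\le3\ell_B,\qquad \ell_B=\sqrt{Ma}/H .
\]
This is possible because $H^{19}\le\ell_B\le a/H$. There are at most $CH\sqrt{N/M}$ blocks, and each is at most four times as long as its predecessor. The interval $B^+=[a-\ell_B,a+7\ell_B]$ contains $B$ and the next block. Define
\[
\iota_B=N^{-4}+\frac1{|B|}\sum_{i\in B}w(i)^2 .
\]
For $i\in B$ write $\iota_i=\iota_B$ and $\ell_i=\ell_B$. For a set $A$ of indices put $e(A)=\sum_{i\in A}\iota_i$.

\begin{lemma}\label{block}
For the block $B$ following index $a$, we have $\iota_B\le C/(Ma)$ and
\[
\sup_{B^+}\big(|\gamma'|^2+\ell_B^2|\gamma''|^2\big)\le C\iota_B .
\]
In particular, on $B^+$ the function $w$ is bounded by $C\sqrt{\iota_B}$ and has Lipschitz constant at most $C\sqrt{\iota_B}/\ell_B$. Also $|B|e(B)\le1$, and $e(B')\le Ce(B)$ for the next block $B'$.
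\end{lemma}
\begin{proof}
The first bound follows from Lemma \ref{deriv}. Let $P$ be the Taylor polynomial of $\gamma'$ at $a$, of degree $q=\lceil3/\eta\rceil$. By Lemma \ref{deriv}, $|\gamma'-P|+\ell_B|\gamma''-P'|\le CH^{-q}\le CN^{-3}$ on $B^+$. With $g=\lfloor|B|/(q+1)\rfloor$, the block contains $g$ disjoint arithmetic progressions, each with $q+1$ terms and step $g$. Apply Lagrange interpolation on each progression and average. This gives
\[
\sup_{B^+}\big(|P|^2+\ell_B^2|P'|^2\big)\le \frac C{|B|}\sum_{i\in B}|P(i)|^2,
\]
with a constant that does not depend on $n$. The displayed bound in the lemma follows. Finally, $|B|e(B)\le C\ell_B^2/(Ma)=C/H^2$ and $B'\subset B^+$.
\end{proof}

Next we group the blocks into deterministic \emph{cells} $A_c=(a_c,a_{c+1}]$. Each cell carries a number $\lambda_c$, which will measure the squared error in locating $T_i$ there. Start with $a_1=\lambda_1=M$. Add blocks to $A_c$ one at a time, and stop as soon as $\lambda_ce(A_c)\ge2$, or $|A_c|\ge\lambda_c$, or no blocks remain. Call $A_c$ \emph{informative} if $\lambda_ce(A_c)\ge2$, and set
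\[
\lambda_{c+1}=\begin{cases}|A_c|+1/e(A_c)&\text{if $A_c$ is informative,}\\ |A_c|+\lambda_c&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{cell}
For every cell, $1\le\lambda_c\le a_c$, $|A_c|\le5\lambda_c$ and $\lambda_ce(A_c)\le C$. Moreover, the numbers $\omega_c=\lambda_c/(Ma_c)$ satisfy $\sum_c\omega_c\le C(\log N)/M$.
\end{lemma}
\begin{proof}
The first claim follows from $|A_c|\le\lambda_{c+1}\le\lambda_c+|A_c|$. The first block of $A_c$ has length at most $4\lambda_c$, because $\lambda_c\ge|A_{c-1}|$ for $c\ge2$ and $3M/H\le\lambda_1$. If $A_c$ has several blocks, those before the last have total length below $\lambda_c$. Hence $|A_c|\le5\lambda_c$ and $\lambda_{c+1}\le6\lambda_c$.

Let $B$ be the last block of $A_c$. Suppose that $A_c$ is not informative or has several blocks. The stopping rule and Lemma \ref{block} then give $\lambda_ce(A_c)\le C$, and so $\lambda_{c+1}e(B)\le C$. If instead $A_c=B$ is informative, then $\lambda_{c+1}e(B)=|B|e(B)+1\le2$. Thus $\lambda_{c+1}e(B)\le C$ in every case. By Lemma \ref{block}, this also bounds $\lambda_{c+1}e(A_{c+1})$ when $A_{c+1}$ is a single block. If $A_1$ is a single block, then $\lambda_1e(A_1)\le C/H$. This proves the third claim.

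Every cell except possibly the last satisfies $\lambda_{c+1}\le\lambda_c/2+2|A_c|$. Therefore
\[
\frac{\lambda_{c+1}}{a_{c+1}}\le\frac{\lambda_c}{2a_c}+2\log\frac{a_{c+1}}{a_c},
\]
and summing over $c$ completes the proof.
\end{proof}

We now define integer shifts $z_c$ from the readings. Put $z_1=0$. If $A_c$ is not informative, put $z_{c+1}=z_c$. Otherwise let $z_{c+1}$ be the smallest minimizer of
\[
\Big|\sum_{i\in A_c}w(i)\{Y_i-\phi(i+z)\}\Big|\quad\text{over the integers }|z|\le H\sqrt{a_c}.
\]
Then $z_c$ depends only on readings before $A_c$, and $|z_c|\le H\sqrt{a_c}$. For $i\in A_c$ put
\[
y_i=i+z_c,\qquad x_i=T_i-y_i=D_i-z_c .
\]
Since $H\sqrt i/\ell_i\le CH^2/\sqrt M\le CH^{-8}$, a shift of order $H\sqrt i$ keeps an index $i\in B$ inside $B^+$. We use this repeatedly when applying Lemma \ref{block}.

Write $Z_i=Y_i-\phi(T_i)$. Let $\Omega_k$ be the event that $|D_j-D_i|\le H\sqrt{j-i}$ for all $0\le i<j\le k$, and that $|\sum_{i\in A}w(i)Z_i|\le H\sqrt{e(A)}$ for every cell $A\subset[1,k]$. Put $\Omega=\Omega_{N_1}$. The variable $(T_j-T_i)/\nu$ is distributed as the $(j-i)$-th uniform order statistic. Binomial and normal tail bounds therefore give $\P(\Omega^c)\le CN^{-10}$ in $\cG_N$.

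\begin{lemma}\label{centre}
There is a constant $C_0$ such that, on $\Omega_k$, we have $|D_i-z_c|\le C_0H\sqrt{\lambda_c}$ whenever $a_c\le i\le\min(k,a_{c+1})$.
\end{lemma}
\begin{proof}
If no informative cell precedes $A_c$, then $z_c=0$ and $\lambda_c=a_c$, and the claim follows from $i\le6a_c$. Otherwise let $A=(a,a']$ be the last informative cell before $A_c$. Then $\lambda_c=a_c-a+1/e(A)$. Put $g(z)=\sum_{j\in A}w(j)\phi(j+z)$. For $|z|\le H\sqrt a$, Lemma \ref{block} gives
\[
g'(z)\ge\sum_{j\in A}w(j)^2-CH^{-8}e(A)\ge e(A)/2 ,
\]
where we used $\sum_{j\in A}w(j)^2\ge e(A)-N^{-3}$ and $e(A)\ge2/N$. Let $z^\circ$ be $D_a$ rounded toward zero. It is admissible in the minimization, and
\[
\Big|\sum_{j\in A}w(j)Y_j-g(z^\circ)\Big|\le H\sqrt{e(A)}+Ce(A)H\sqrt{|A|}.
\]
Hence $|g(z_c)-g(z^\circ)|$ is at most twice the right side, and
\[
|z_c-z^\circ|\le CH\{e(A)^{-1/2}+|A|^{1/2}\}\le CH\sqrt{\lambda_c}.
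\]
Finally, $|D_i-z^\circ|\le1+H\sqrt{6\lambda_c}$.
\end{proof}

Lemmas \ref{block} and \ref{cell} show that, for $i\in A_c$,
\begin{equation}\label{small}
|x_i|\le C_0H\sqrt{\lambda_c}\quad\Longrightarrow\quad x_i^2/\ell_i^2\le CH^4\omega_c\le CH^4/M .
\end{equation}

\subsection{Main results}

Cut each cell $A_c$ into at most $CH^2$ consecutive \emph{pieces} $Q$ with $H^2\lambda_ce(Q)\le1$. This is possible because $\lambda_ce(A_c)\le C$ and $H^2\lambda_c\iota_i\le CH^2/M\le1/2$. The next lemma couples labels and readings on one piece.

\begin{lemma}\label{couple}
Let $Q$ be a piece of $A_c$, let $|z|\le H\sqrt{a_c}$, and put $y_i=i+z$. There is a law $\mu=\mu_{Q,z}$ of $(J_i,Y_i)_{i\in Q}$ with the following properties.
\begin{itemize}
\item[(i)] The $J_i$ are independent with laws $p(y_i/\nu)$. The $Y_i$ are independent with laws $N(\phi(y_i),1)$.
\item[(ii)] Let $\xi_i$ be the score of $J_i$ at $y_i$. Put $\zeta_i=\xi_i-w(y_i)\{Y_i-\phi(y_i)\}$ and $S_i=\sum_{j\in Q,\,j\ge i}\zeta_j$. Then $\E_\mu\max_iS_i^2\le CH/(Ma_c)$.
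\item[(iii)] Let $\Lambda_x(J)$ and $\Lambda'_x(Y)$ be the likelihood ratios of the labels and of the readings at $(y_i+x_i)_{i\in Q}$ against $(y_i)_{i\in Q}$. If $\max_i|x_i|\le C_0H\sqrt{\lambda_c}$, then
\[
\E_\mu\big(\sqrt{\Lambda_x}-\sqrt{\Lambda'_x}\big)^2\le CH^5\omega_c+CH\,\E_\mu\Big(\sum_{i\in Q}x_i\zeta_i\Big)^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $w_i=w(y_i)$. Apply \eqref{sakh} to the scores, in reverse order, with $p=2/\eta$. Write the normal variables as $w_i\{Y_i-\phi(y_i)\}$, drawing $Y_i$ independently if $w_i=0$, and draw each $J_i$ given its score. Lemma \ref{deriv} gives $\E|\xi_i|^p\le C(Ma_c)^{-p/2}$. This proves (i) and (ii).

For (iii), the definition of a piece and \eqref{small} give
\begin{equation}\label{sums}
\sum_Q\iota_ix_i^2\le C,\qquad \sum_Q\frac{\iota_i|x_i|^3}{\ell_i}\le CH^2\sqrt{\omega_c},\qquad \sum_Q\frac{\iota_ix_i^4}{\ell_i^2}\le CH^4\omega_c .
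\end{equation}
For fixed $k$ and large $N$ we also have
\begin{equation}\label{mom}
\E\big[|\xi_i|^{2+j}e^{k|x_i\xi_i|}\big]\le C_k\,\iota_i/\ell_i^{\,j},\qquad j=0,1,2 .
\end{equation}
Indeed, the event $|\xi_i|\le1/\ell_i$ contributes at most $e^kw_i^2/\ell_i^j$. On its complement $\sqrt{My_i}\,|\xi_i|\ge H/2$, while $k|x_i|\le\sqrt{My_i}/4$. By Lemma \ref{deriv} the complement contributes at most $Ce^{-H/4}\le CN^{-4}\ell_i^{-2}$. Since $\iota_i\le C/\ell_i^2$, it follows that $\psi_i(t)=\log\E e^{t\xi_i}$ satisfies
\begin{equation}\label{cum}
\psi_i(t)=w_i^2t^2/2+O_k(\iota_i|t|^3/\ell_i),\qquad |t|\le k|x_i| .
\end{equation}

We have $\sqrt{\Lambda_x}=\prod V_i$, where $V_i=\gamma_{J_i}(y_i+x_i)/\gamma_{J_i}(y_i)$. By Lemma \ref{block},
\[
\E(V_i-1-x_i\xi_i/2)^2=|\gamma(y_i+x_i)-\gamma(y_i)-x_i\gamma'(y_i)|^2\le C\iota_ix_i^4/\ell_i^2 .
\]
Put $W_i=\exp[\{x_i\xi_i-\psi_i(x_i)\}/2]$ and $W=\prod W_i$. By \eqref{mom} and \eqref{cum}, the same bound holds for $\E(W_i-1-x_i\xi_i/2)^2$. Since $\E V_i^2=\E W_i^2=1$, subadditivity of the squared Hellinger distance gives
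\[
\E(\sqrt{\Lambda_x}-W)^2\le\sum_Q\E(V_i-W_i)^2\le CH^4\omega_c .
\]
Next put $W'=\exp[\sum x_iw_i\{Y_i-\phi(y_i)\}/2-\sum x_i^2w_i^2/4]$. The Hellinger distance between normal laws and the Lipschitz bound on $w$ give
\[
\E(\sqrt{\Lambda'_x}-W')^2\le\frac14\sum_Q\{\phi(y_i+x_i)-\phi(y_i)-w_ix_i\}^2\le CH^4\omega_c .
\]
It remains to compare $W$ with $W'$. By \eqref{sums} and \eqref{cum}, their moments of each fixed order are bounded, and
\[
\log W-\log W'=\tfrac12\sum_Q x_i\zeta_i+O(H^2\sqrt{\omega_c}),
\]
where the remainder is deterministic. If $\max(W,W')^2\le H$, then $(W-W')^2\le H(\log W-\log W')^2$. By the moment bounds, the complementary event contributes at most $CN^{-2}\le C\omega_c$ to $\E(W-W')^2$. This proves (iii).
\end{proof}

\begin{theorem}\label{main}
Let $F$ range over all continuous distribution functions.
\begin{itemize}
\item[(i)] For every $\eta>0$ there is a constant $C_\eta$ such that, for every $N$ and every design,
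\[
\Delta(\cJ_N,\cG_N)\le C_\eta N^\eta(s/N)^{1/4}.
\]
\item[(ii)] For every $\varepsilon\in(0,1)$, all large $N$ and every design with $s\le N^{1-\varepsilon}$,
\[
\delta(\cP_N,\cG_{N-K})+\delta(\cG_{N+K},\cP_N)\le C_\varepsilon N^{-\varepsilon/5},
\]
where $K=\lceil4\sqrt{nN\log N}\rceil=o(N)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (ii) follows from Lemma \ref{sandwich} and part (i) with $\eta=\varepsilon/20$. Since $\eta$ is arbitrary, it suffices to prove (i) with $H^{10}$ in place of $N^\eta$. Take $M=\lfloor\sqrt{N/s}\rfloor$. The bound is trivial if $M<H^{20}$, so we assume \eqref{M}.

\emph{Two joint laws.} Add an initial piece $Q_0=\{1,\dots,M\}$, with shift $0$. On it let $\mu$ make all labels and readings independent, with the marginals in Lemma \ref{couple}(i). Define laws $\P_1$ and $\P_2$ of $(T_i,J_i,Y_i)_{i\le N_1}$ piece by piece. On a piece $Q\subset A_c$, first draw $(T_i)_{i\in Q}$ from its conditional law given the earlier $T_i$. Then, with $x_i=D_i-z_c$, draw $(J_i,Y_i)_{i\in Q}$ from
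\[
\Lambda_x\,d\mu_{Q,z_c}\quad\text{under }\P_1,\qquad \Lambda'_x\,d\mu_{Q,z_c}\quad\text{under }\P_2 .
\]
Treat $Q_0$ in the same way. Under $\P_1$, the pair $(T,J)$ has its law in $\cJ_N$, and $Y$ is generated from $J$ by the successive kernels $\mu_{Q,z_c}(dY\mid J)$. These kernels do not involve $T$. Under $\P_2$, the pair $(T,Y)$ has its law in $\cG_N$, and $J$ is generated from $Y$ without using $T$. So $\|\P_1-\P_2\|$ bounds the error of a kernel in each direction on the lower half.

\emph{One piece.} Let $Q\subset A_c$ follow index $a$, and condition on a past belonging to $\Omega_a$. The remaining spacings $T_i-T_{i-1}$ are $\nu-T_a$ times a uniform point of the simplex with $\nu-a\ge N/3$ coordinates. Hence the increments $D_i-D_{i-1}$ have common mean $-D_a/(\nu-a)=O(H/\sqrt N)$, and their covariance matrix has bounded norm. Summation by parts gives
\[
\sum_{i\in Q}x_i\zeta_i=(D_a-z_c)S_{a+1}+\sum_{i\in Q}(D_i-D_{i-1})S_i .
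\]
The law $\mu_{Q,z_c}$ is fixed by the past. We may therefore average over the new spacings with the $S_i$ held fixed. Using Lemmas \ref{cell}, \ref{centre} and \ref{couple}(ii), we obtain
\[
\E_T\E_\mu\Big(\sum_Qx_i\zeta_i\Big)^2\le C\Big(H^2\lambda_c+|Q|+\frac{H^2|Q|^2}N\Big)\frac H{Ma_c}\le CH^3\omega_c .
\]
Let $G_Q$ be the event that $\Omega_a$ holds and $\max_Q|x_i|\le C_0H\sqrt{\lambda_c}$. By Lemma \ref{couple}(iii), for every past,
\begin{equation}\label{piece}
\E_T\Big[\mathbf 1_{G_Q}\,\E_\mu\big(\sqrt{\Lambda_x}-\sqrt{\Lambda'_x}\big)^2\Big]\le CH^5\omega_c .
\end{equation}
On $Q_0$ let $G_{Q_0}$ be the sure event. Since $|\gamma(T_i)-\gamma(i)|\le|\phi(T_i)-\phi(i)|/2$, comparing both square roots with $1$ bounds the left side of \eqref{piece} by $\sum_{i\le M}\E\{\phi(T_i)-\phi(i)\}^2$. By \eqref{one} and \eqref{M}, this is at most $16/M$.

\emph{All pieces.} Define $\P_3$ by using $\Lambda_x$ on $Q$ when $G_Q$ holds, and $\Lambda'_x$ otherwise. Given any past, the conditional affinity of $\P_2$ and $\P_3$ on $Q$ is one minus half the left side of \eqref{piece}. Integrating out the pieces from last to first gives
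\[
\|\P_2-\P_3\|^2\le2\{1-\Aff(\P_2,\P_3)\}\le\frac{16}M+CH^7\sum_c\omega_c\le\frac{CH^8}M .
\]
By Lemma \ref{centre}, $\Omega$ is contained in every $G_Q$. Thus $\P_1$ and $\P_3$ agree on $\Omega$, and
\[
\|\P_1-\P_3\|\le\P_3(\Omega^c)\le\P_2(\Omega^c)+\|\P_2-\P_3\| .
\]
It follows that $\|\P_1-\P_2\|\le CH^4M^{-1/2}$.

The percentiles $T_i$ with $i>N_1$ can be appended to both laws without changing this distance. Treat the upper half of the sample by reflection. Given $T$ the two halves are independent, and the kernels act on them separately, so the two errors add. The kernels leave the measurements unchanged, and the measurements are a function of $T$. The bound therefore holds for every continuous $F$. A random permutation restores the unsorted sample.
\end{proof}

Theorem \ref{main} shows that $n$, $s$ and the entries of $\balpha$ matter only through the curve $I$. It is natural to call $1+u(1-u)I(u)$ the \emph{effective set size at percentile $u$}. It equals $1$ for SRS, and it equals $k$ for perfect RSS with set size $k$.

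\subsection{Exact sample sizes under a smoothness assumption}

The allowance $K$ can be removed whenever the density can be estimated at a sufficient polynomial rate. Let $\mathcal F$ be a class of densities for which some estimator $\hat f$, itself a density and based on a SRS of size $N$, satisfies
\begin{equation}\label{theta}
\sup_{f\in\mathcal F}\E\int(\hat f-f)^2/f=O(N^{-\theta}).
\end{equation}
A H\"older ball of smoothness $\beta>0$ on $[0,1]$, with densities bounded below by a positive constant, satisfies \eqref{theta} with $\theta=2\beta/(2\beta+1)$. Indeed, one can project a rate-optimal estimator in $L^2$ onto the convex set of densities.

\begin{theorem}\label{smooth}
Let the density range over a class satisfying \eqref{theta}. Then $\Delta(\cP_N,\cG_N)\to0$, uniformly over designs with $s\le N^{1-\varepsilon}$ and $n\le\min(\sqrt N,N^{\theta-\varepsilon})$.
\end{theorem}
\begin{proof}
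By Theorem \ref{main}(ii) it suffices to show that $\delta(\cG_{N-K},\cG_{N+K})\to0$. We use the shuffling method of Axelrod et al.\ (2022). Let $P$ be the law of one pair $(X,Y)$. Estimate it by $\hat P$ from the first $N'=\lfloor N/4\rfloor$ pairs. Shuffle $2K$ draws from $\hat P$ uniformly among the remaining pairs, which produces $k=N+K-N'$ pairs.

Condition on the first $N'$ pairs and put $\chi^2=\chi^2(\hat P\|P)$. The $\chi^2$ divergence of the shuffled sample from $P^{\otimes k}$ is $\E(1+\chi^2)^{\Xi}-1$, where $\Xi$ is the size of the intersection of two independent uniform $2K$-subsets of $\{1,\dots,k\}$. By the comparison of hypergeometric and binomial laws in Hoeffding (1963), this is at most $\exp(4K^2\chi^2/k)-1$. So it suffices that $n(\log N)\chi^2\to0$ in probability, uniformly.

Under $\hat P$, let $X$ have density $\hat f$ and let $Y=\hat g(X)+Z$. Put $g=\Phi\circ F$. Then $1+\chi^2=\int(\hat f^2/f)\exp\{(\hat g-g)^2\}$. If $\sup|\hat g-g|\le1$, this gives
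\[
\chi^2\le5\int(\hat f-f)^2/f+4\int(\hat g-g)^2dF .
\]
The first term is handled by \eqref{theta}.

To construct $\hat g$, apply Section 3.1 to the first $N'$ pairs, with $\eta=\varepsilon/80$, $M=\lfloor\sqrt{N'/s}\rfloor$ and $N_1=\lfloor N'/2\rfloor+1$. Put $y_i=i$ for $i\le M$, and let $\hat g=\phi(y_i)$ on $(X_{(i-1)},X_{(i)}]$ for $i\le N_1$, with $X_{(0)}=-\infty$. On $\Omega$, each of these intervals has $F$-measure at most $CH/N$. For $i\in A_c$, Lemmas \ref{block} and \ref{centre} give $(\hat g-g)^2\le CH^2\lambda_c\iota_i\le CH^2/M$ on the $i$-th interval. For $i\le M$, inequality \eqref{crude} gives $(\hat g-g)^2\le CH^2/M^2$. Define $\hat g$ on the rest of the line by reflection. Since $\lambda_ce(A_c)\le C$ and there are at most $CH\sqrt{N/M}$ cells, with probability tending to one
\[
\sup|\hat g-g|\le1,\qquad\int(\hat g-g)^2dF\le CH^4(NM)^{-1/2}\le CH^{-6}N^{-1/2}.
\]
As $n\le\sqrt N$, this completes the proof.
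\end{proof}

Under the conditions of Theorem \ref{smooth}, the minimax risks of $\cP_N$ and $\cG_N$ differ by $o(1)$ for every uniformly bounded sequence of losses. This covers density estimation under any bounded function of a normalized error, whatever the normalizing rate.

\subsection{Sharpness of the condition on the set size}

The next theorem shows that $s\le N^{1-\varepsilon}$ cannot be relaxed to $s=O(N)$.

\begin{theorem}\label{sharp}
Let $N=n^2$ with $n$ even, let $s=16N$, and let $\alpha_{d_j,d_h}=\{1+(-1)^{j+h}/n\}/n$. If $N'/N\to1$, then $\delta(\cJ_N,\cG_{N'})$ and $\delta(\cP_N,\cG_{N'})$ are bounded away from zero as $n\to\infty$.
\end{theorem}
\begin{proof}
Here $p_j(u)=\{1+(-1)^j\pi(u)/n\}/n$, where $\pi(u)=\sum_h(-1)^h\sum_{r\in d_h}b_r(u)\in[-1,1]$. At $u_h=(h-\frac12)/n$ the rank has standard deviation at most $2n$. It can leave $d_h$ only by deviating at least $m/2=8n$ from its mean. Chebyshev's inequality gives $(-1)^h\pi(u_h)\ge7/8$. Since $\sqrt I\ge|\pi'|/(\sqrt2\,n)$, we get $\Phi(u_{h+1})-\Phi(u_h)\ge1/n$.

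Let $\psi\ge0$ be smooth, compactly supported in $(0,1)$, and equal to $1$ on $[1/4,3/4]$. On $[0,1]$ take $F_0(x)=x$ and $F_1(x)=x+10\psi(x)/n$. With $f_1=F_1'$, the quantity $(\int\sqrt{f_1})^N$ converges to some $c_0>0$.

On $[1/4,3/4]$ we have $f_1=1$ and $\Phi(F_1(x))-\Phi(x)\ge8/n$. So the affinity for one Gaussian pair is at most $\int\sqrt{f_1}-\frac12(1-e^{-8/N})$. The affinity in $\cG_{N'}$ therefore has upper limit at most $c_0e^{-4}$.

On the other hand, $\sum_j\{\sqrt{p_j(u)}-\sqrt{p_j(u')}\}^2\le2/N$ for all $u$ and $u'$. So the affinity for one labelled pair is at least $(1-1/N)\int\sqrt{f_1}$. The affinities in $\cJ_N$ and $\cJ_{N+K}$ therefore have lower limit at least $c_0e^{-1}$. Now apply \eqref{aff} and Lemma \ref{sandwich}.
\end{proof}

\section{Comparing sampling designs}

Consider a second design, whose quantities are marked by a star. We say that the first design \emph{dominates} the second if
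\[
\delta(\cP_N,\cP^*_{N^*})\to0\quad\text{for some sample sizes with }N^*/N\to1,
\]
the parameter being an arbitrary continuous $F$. Every procedure for the second design can then be imitated under the first, at an asymptotically negligible cost in measurements.

\begin{theorem}\label{order}
\begin{itemize}
\item[(i)] Suppose that $s,s^*\le N^{1-\varepsilon}$ and that $I(u)\ge I^*(u)$ for $u_0<u<1-u_0$, where $u_0\ge0$. Then
\[
\delta(\cG_N,\cG_N^*)\le C_\varepsilon\big(N^{-\varepsilon/5}+\sqrt{s^*u_0}\big).
\]
If $s^*u_0\to0$, the first design dominates the second.
\item[(ii)] For two fixed designs, the first dominates the second if and only if $I\ge I^*$ on $(0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i) we may assume that $u_0<1/4$ and that $N$ is large. Take $\eta=\varepsilon/80$ and $M=\lfloor N^{\varepsilon/2}\rfloor$. Then \eqref{M} holds for both designs, and they have the same blocks. Form the cells and shifts from the first design. Let $Z_i'$ be new independent standard normal variables.

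For $i\le M'=\max(M,4u_0\nu)$, put $Y_i^*=\phi^*(i)+Z_i'$. For the other indices of the lower half, put
\[
Y_i^*=\phi^*(y_i)+\rho_i\{Y_i-\phi(y_i)\}+\sqrt{1-\rho_i^2}\,Z_i',\qquad\rho_i=w^*(y_i)/w(y_i),
\]
with $0/0=0$. For these indices $w^*\le w$ throughout the enlarged block $B^+$, so $\rho_i\in[0,1]$ and $\iota_i^*\le\iota_i$.

In both cases $Y_i^*=\phi^*(T_i)+r_i+Z_i^*$. Here $r_i$ is determined by $T$ and the earlier noise variables, and given these $Z_i^*$ is standard normal. For $i\le M'$ we have $r_i=\phi^*(i)-\phi^*(T_i)$. By \eqref{one}, these indices contribute at most $C(1/M+s^*u_0)$ to $\sum\E r_i^2$. For $i>M'$,
\[
r_i=\rho_i\{\phi(T_i)-\phi(y_i)-w(y_i)x_i\}-\{\phi^*(T_i)-\phi^*(y_i)-w^*(y_i)x_i\}.
\]
For $i>M'$ in $A_c$, replace $r_i$ by $0$ whenever $|x_i|>C_0H\sqrt{\lambda_c}$. By Lemma \ref{centre}, this changes nothing on $\Omega$. After the replacement, Lemma \ref{block} for both designs, Lemma \ref{cell} and \eqref{small} give
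\[
\sum_{i>M'}r_i^2\le C\sum_cH^2\lambda_ce(A_c)\,H^4\omega_c\le CH^8/M .
\]
By the chain rule and convexity, the Kullback--Leibler divergence of the resulting law of $(T,Y^*)$ from its law in $\cG_N^*$ is at most $\frac12\sum\E r_i^2$. Pinsker's inequality and the same construction on the upper half prove the bound.

Choose $N^*$ as large as possible subject to $N^*+K^*\le N-K$, where $K^*$ is the allowance of the second design at size $N^*$. Then $N^*/N\to1$. Theorem \ref{main}(ii) and the bound just proved let us pass from $\cP_N$ to $\cG_{N-K}$, then to $\cG^*_{N-K}$, and then to $\cP^*_{N^*}$. This proves dominance.

Sufficiency in (ii) is the case $u_0=0$. For necessity, suppose that $I<I^*$ at some point, and hence on an interval. Let $\psi$ be a nonzero smooth function supported inside that interval. On $[0,1]$ take $F_0(x)=x$ and $F_1(x)=x+\psi(x)/\sqrt N$. The affinity for one Gaussian pair is
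\[
\int_0^1\sqrt{F_1'(x)}\,e^{-\{\Phi(F_1(x))-\Phi(x)\}^2/8}\,dx=1-\frac1{8N}\int(\psi'^2+I\psi^2)+o(1/N).
\]
For any sample sizes asymptotic to $N$, the limiting affinity is thus strictly smaller under the second design. By \eqref{aff}, $\delta(\cG_{N+K},\cG^*_{N^*-K^*})$ is bounded away from zero. By Theorem \ref{main}(ii), so is $\delta(\cP_N,\cP^*_{N^*})$.
\end{proof}

If the parameter is restricted to a class $\mathcal F$ and both designs meet the conditions of Theorem \ref{smooth}, one can take $N^*=N$ in part (i).

\section{Applications}

\subsection{Comparing PROS with RSS}

\begin{corollary}\label{prosrss}
Fix $n\ge2$ and $m\ge2$.
\begin{itemize}
\item[(i)] Whatever $\balpha$ is, the PROS design does not dominate perfect RSS of any fixed set size $k\ge2$.
\item[(ii)] Perfect RSS of set size $n$ does not dominate the perfect PROS design.
\end{itemize}
\end{corollary}
\begin{proof}
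We use Theorem \ref{order}(ii). Misplacement cannot increase $I$, so for (i) it suffices to consider the perfect design. There $p_1(0)=1$, and for $j\ge2$ the polynomial $p_j$ vanishes at $0$ to order $(j-1)m\ge2$. Hence $I$ is bounded near $0$, whereas the RSS curve $(k-1)/\{u(1-u)\}$ is not.

For (ii), let $U$ be uniform and let $J$ be its label under perfect PROS. Put $v=u(1-u)$ and $g(u)=\E(J\mid U=u)$, and let $\rho$ be the correlation of $U$ and $J$. We have $g'(u)^2\le I(u)\var(J\mid U=u)$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\frac{\rho^2\var J}3=\Big(\int vg'\Big)^2\le\E\var(J\mid U)\int v^2I\le(1-\rho^2)\var J\int v^2I .
\]
The function $\E(U\mid J=j)$ is linear in $j$ with slope $m/(s+1)>1/(n+1)$. Therefore
\[
\rho^2=(n^2-1)\frac{m^2}{(s+1)^2}>\frac{n-1}{n+1},\qquad\text{and so}\qquad\int v^2I>\frac{n-1}6 .
\]
For perfect RSS of set size $n$ the last integral equals $(n-1)/6$. Thus the PROS curve is higher somewhere.
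\end{proof}

Corollary \ref{prosrss} is consistent with the numerical findings of Nazari et al.\ (2014), which concern one estimator. It shows that the advantage they observed does not extend to all problems, because merging ranks discards information about the tails. In the family $F_t(x)=x+t\psi(x)$, the Fisher information per measurement at $t=0$ is $\int(\psi'^2+I\psi^2)$. Taking $\psi$ supported near $0$ shows that the PROS--RSS inequality of Hatefi and Jafari Jozani (2015) for complete data does not extend to the observed data.

\subsection{A ranker who often guesses}

Consider RSS with set size $k$, where the ranker is right with probability $\kappa$ and otherwise assigns a uniformly random rank. Then $p_j=\kappa b_j+(1-\kappa)/k$. This is the misplacement model in the simulations of Nazari et al.\ (2014), with $m=1$ and diagonal entry $\kappa+(1-\kappa)/k$.

\begin{corollary}\label{guess}
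Fix $\kappa\in(0,1)$, and let $k\to\infty$ with $k\le N^{1-\varepsilon}$. There are integers $k_\pm=(1+o(1))\kappa k$ such that this design dominates perfect RSS of set size $k_-$ and is dominated by perfect RSS of set size $k_+$.
\end{corollary}
\begin{proof}
Put $v=u(1-u)$, $\sigma^2=(k-1)v$ and $V=R-\E R$. Since $b_R'/b_R=V/v$,
\[
\sigma^2\ge\frac{v^2I(u)}\kappa\ge\sigma^2-\E\Big[V^2\min\Big(1,\frac1{\kappa kb_R}\Big)\Big].
\]
The first inequality and Theorem \ref{order}(i) allow $k_+=\lceil\kappa k\rceil+1$. For the second, split the expectation at $|V|=t$, where $t^2=k^{1/6}(1+\sigma^2)$. Using $\E V^4\le\sigma^2(1+3\sigma^2)$, it is at most
\[
3\sigma^2k^{-1/6}+\frac{(2t+1)t^2}{\kappa k}.
\]
For $u_0<u<1-u_0$ with $u_0=k^{-3/2}$, we have $k^{-1/2}/4\le\sigma^2\le k$. The second term is then $O(\sigma^2k^{-1/4})$. Hence $I(u)\ge\{1-O(k^{-1/6})\}\kappa k/v$ on this range. Since $ku_0\to0$, Theorem \ref{order}(i) applies.
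\end{proof}

\begin{remark}
The ordinary kernel density estimator cannot use this information. By Theorem 2 of Nazari et al.\ (2014), it has the SRS bias, and its variance is the SRS variance minus a between-class term. Guessing multiplies that term by $\kappa^2$. The variance therefore stays above $1-\kappa^2$ times the SRS variance, and a second-order kernel is confined to the usual rate $N^{-4/5}$.

Now let $f$ be bounded below on its support $[0,1]$ and have a bounded second derivative there. Under perfect RSS of set size $k_-$, every measurement has variance $O(1/k)$. Take a smooth, compactly supported second-order kernel with bandwidth $h$. Translating it by $t$ changes it by $O(|t|h^{-3/2})$ in $L^2$, so the estimator has integrated variance $O(1/(Nkh^3))$. With $h=(Nk)^{-1/7}$, its integrated squared error on any interior interval is $O_P((Nk)^{-4/7})$. By Corollary \ref{guess}, this rate is also attainable from the guessing ranker's sample, for every known $\kappa>0$. It is faster than $N^{-4/5}$ when $N^{2/5}\ll k\le N^{1-\varepsilon}$.
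\end{remark}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arslan, G. and Ozturk, O. (2013). Parametric inference based on partially rank ordered set samples. \emph{J. Indian Statist. Assoc.} 51, 1--24.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 2384--2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279--287.

Chen, Z. (1999). Density estimation using ranked-set sampling data. \emph{Environ. Ecol. Stat.} 6, 135--146.

Chen, Z., Bai, Z. and Sinha, B. K. (2004). \emph{Ranked Set Sampling: Theory and Applications.} Springer.

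D\"umbgen, L. and Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. \emph{Ann. Inst. Statist. Math.} 72, 157--185.

G\"otze, F. and Zaitsev, A. Yu. (2012). Estimates for the rate of strong approximation in Hilbert space. arXiv:1203.5695.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields} 111, 167--214.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. \emph{Math. Methods Statist.} 11, 1--36.

Hatefi, A. and Jafari Jozani, M. (2015). Information content of partially rank-ordered set samples. arXiv:1504.07336.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory.} Springer.

MacEachern, S. N., Stasny, E. A. and Wolfe, D. A. (2004). Judgement post-stratification with imprecise rankings. \emph{Biometrics} 60, 207--215.

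McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. \emph{Aust. J. Agric. Res.} 3, 385--390.

Nazari, S., Jafari Jozani, M. and Kharrati-Kopaei, M. (2014). Nonparametric density estimation using partially rank-ordered set samples with application in estimating the distribution of wheat yield. \emph{Electron. J. Stat.} 8, 738--761.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.

Ozturk, O. (2011). Sampling from partially rank-ordered sets. \emph{Environ. Ecol. Stat.} 18, 757--779.

Sakhanenko, A. I. (1985). Estimates in the invariance principle. \emph{Trudy Inst. Mat. SO AN SSSR} 5, 27--44.
\par}

\end{document}
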